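# Limits of Additive Noise in Composing Neurons with Arbitrary Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise between the layers of a sigmoid network keeps its capacity nearly linear in the number $W$ of weights, however large the weights are. We ask whether noise can do this for other bounded activations. A single noisy neuron has polynomial capacity even when its activation is arbitrary and trainable. So does any network in which each edge carries its own noise. In the usual model, however, all readers of a neuron see the same noise, and there we show that no polynomial bound holds. For a fixed smooth, bounded, 1-Lipschitz activation and noise of unit variance, the fat-shattering dimension reaches $W^{\Omega(\ln\ln W)}$ with two layers and $W^{\Omega(\ln W/\ln\ln W)}$ with three. The network uses the shared noise as the mask in a private information retrieval protocol. For fixed input dimension $d$ and noise scale $\sigma\to0$, four layers and $(\ln(1/\sigma))^{O(d)}$ weights attain dimension $(\Theta(1/\sigma))^d$, the most that the input noise permits. With skip connections, $d+1$ neurons suffice.

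## 1 Introduction

Let $\phi:\mathbb R\to[0,1]$ be an activation function, and consider a network with $W$ unbounded weights in which $\mathcal N(0,\sigma^2)$ noise is added to every input and to the output of every neuron. Is its capacity polynomial in $W$ and $1/\sigma$, whatever $\phi$ is?

Fathollah Pour and Ashtiani (2022) proposed such noise as a general way to compose classes without losing control of their capacity. They showed that covers in total variation (TV) distance compose from layer to layer. They also constructed such covers for layers whose activation is bounded, Lipschitz and *monotone* (their Remark 24 and Theorem 25). For the sigmoid, the resulting capacity is $O(W\ln(W/\sigma))$.

There is a good reason to expect a polynomial bound without monotonicity. A neuron with weight vector $w$ and $d$ inputs receives a signal of size at most $\sqrt d\,\|w\|_2$ and noise of size $\sigma\|w\|_2$. It can therefore resolve only about $\sqrt d/\sigma$ input levels, and its noisy output has only about $1/\sigma$ levels. Whatever its activation, it appears to be a small lookup table.

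We show that this reasoning is correct for one neuron and fails for a layer. The neurons of a layer read the *same* noisy values. The fine digits of each preactivation are useless on their own, but the differences between the digits seen by different neurons can carry a long address. With this address, a network can read from a table of superpolynomial size.

**Contributions and Organization.**

- Section 3 defines the model and the class of *rich* activations, which contains the generic bounded 1-Lipschitz function.
- Section 4 gives a TV cover for a single neuron with an arbitrary activation (Theorem 7). It follows that networks with independent noise on each edge have polynomial capacity (Corollary 8).
- Section 5 contains the main result: with shared noise, capacity is superpolynomial from two layers on (Theorem 9). In fixed input dimension, networks of polylogarithmic size reach the largest possible capacity (Theorem 10).
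- Section 6 shows that skip connections make the capacity exponential in the number of neurons (Theorem 12).

## 2 Related work

The closest results are those of Fathollah Pour and Ashtiani (2022) and their extension to recurrent networks (Fathollah Pour and Ashtiani, 2023). Both treat monotone activations. Earlier, Maass and Orponen (1996) showed that noise limits the power and the VC dimension of very general analog systems. We know of no earlier superpolynomial lower bound for networks of bounded neurons with noise on every node.

Without noise, networks of fixed size can approximate all continuous functions (Kolmogorov, 1957; Maiorov and Pinkus, 1999; Yarotsky, 2021; Shen et al., 2022). These constructions pass numbers of unbounded precision between neurons. Some use bounded, Lipschitz, monotone activations, so noise provably removes their power. Dzhenzher (2026) and arXiv:2612.34238 study Kolmogorov's representation when its inner sums are perturbed but its inputs are read exactly. Here every input and every summand is noisy.

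Our construction borrows several ideas. Recovering a value of a polynomial from its values along a line is the basis of instance hiding and private information retrieval (Beaver and Feigenbaum, 1990; Chor et al., 1998). Related simultaneous-message protocols appear in Babai et al. (2003). Embedding vectors in the integers without carries goes back to Behrend (1946), and Briët and Green (2022) transferred locally decodable codes to arithmetic progressions in the integers. Our shifted grids are in the spirit of Kolmogorov's proof. The new step is to nest these protocols inside one layer, with the noise of earlier inputs masking the later ones. Section 6 uses noise cancellation as in feedback coding (Schalkwijk and Kailath, 1966) and modulo precoding (Tomlinson, 1971).

## 3 Notations and background

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\{t\}$ for the fractional part of $t$. The letters $c,C$ denote positive absolute constants, and $Z,Z'$ denote independent standard Gaussian variables or vectors. Throughout, $0<\sigma\le1$. The proofs for this section are in Appendix B.

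**Definition 1 (Noisy networks).** An *architecture* $G$ is a directed acyclic graph with $d$ sources, one sink and $W$ edges. The sources hold the coordinates of an input $x\in[0,1]^d$. Every other node is a *neuron* and holds $\psi(w\cdot u)$. Here $u$ is the vector of values it receives, $w$ is its weight vector, and $\psi:\mathbb R\to[0,1]$ is a Borel function.

- With *shared noise*, a node holding $y$ sends the same value $y+\sigma Z$ along all its outgoing edges. The noises of different nodes are independent.
- With *private noise*, an independent $Z$ is used on each edge.

The network computes $h(x)$, the expected value held by the sink. We write $\mathcal H_\sigma(G)$ for the class of these functions under shared noise, when each neuron may choose its own $w$ and $\psi$. The subclass in which every neuron uses $\psi=\phi$ is $\mathcal H^\phi_\sigma(G)$. The analogue of $\mathcal H_\sigma(G)$ under private noise is $\mathcal H^{\rm priv}_\sigma(G)$.

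We call $G$ a *$T$-layer architecture* if it consists of the inputs followed by $T$ layers, with only consecutive layers connected, and these fully. Layered architectures with shared noise are the model of Fathollah Pour and Ashtiani. As in their 2023 paper, the inputs are noisy too. Otherwise one neuron with a trainable activation would already have infinite capacity.

**Definition 2 (Capacity).** The fat-shattering dimension $\operatorname{fat}(\mathcal H)$, taken at scale $1/4$, is the largest size of a set $S$ with the following property. There are numbers $r_x$ such that, for every $b\in\{\pm1\}^S$, some $h\in\mathcal H$ satisfies $b_x(h(x)-r_x)\ge1/4$ for all $x\in S$. We say that $\mathcal H$ *fits* $S$ if every $f:S\to\{0,1\}$ is within $1/8$ of some $h\in\mathcal H$ at all points of $S$.

Lower bounds on this dimension give lower bounds on log-covering numbers and on sample complexity (Anthony and Bartlett, 1999). A standard computation shows how much the input noise alone restricts it.

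**Proposition 3 (The limit set by the input noise).** *For every architecture with $d$ inputs, $\operatorname{fat}(\mathcal H_\sigma(G))\le4(1+1/\sigma)^d$.*

Our lower bounds hold for one fixed activation and need no biases.

**Definition 4 (Rich activations).** A continuous $\phi:\mathbb R\to[0,1]$ is *rich* if, for every compact $K\subset\mathbb R\setminus\{0\}$, the dilates $t\mapsto\phi(\alpha t)$ are uniformly dense among the continuous functions $K\to[0,1]$.

**Proposition 5.** *There is a rich activation that is $C^\infty$ and 1-Lipschitz. Moreover, rich activations are residual among the 1-Lipschitz functions $\mathbb R\to[0,1]$, in the topology of locally uniform convergence.*

**Lemma 6 (From trainable activations to a fixed one).** *If $\mathcal H_\sigma(G)$ fits a finite set $S$ and $\phi$ is rich, then $\operatorname{fat}(\mathcal H^\phi_\sigma(G))\ge|S|$.*

## 4 Single neurons and private noise

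We first confirm that one noisy neuron behaves like a small table. The proofs are in Appendix C.

**Theorem 7 (A global TV cover for an arbitrary neuron).** *Let $0<\tau\le\sigma$, $0<\epsilon\le1$ and $\eta=\tau\epsilon$. The neurons $f(u)=\psi(w\cdot u)$ on $\mathbb R^d$ can be partitioned into at most*
$$\exp\Big(C\big(d\ln(2d/\eta)+\sqrt d/\eta^2\big)\Big)$$
*cells such that, for any $f,f'$ in one cell and any $x\in[0,1]^d$,*
$$d_{TV}\big(f(x+\sigma Z)+\tau Z',\ f'(x+\sigma Z)+\tau Z'\big)\le\epsilon,\qquad |\mathbb Ef(x+\sigma Z)-\mathbb Ef'(x+\sigma Z)|\le\epsilon .$$

By convexity, the same bounds hold for random inputs. This is therefore a global TV cover of the kind used for composition by Fathollah Pour and Ashtiani (2022). Under private noise, the covers of different neurons can be combined.

**Corollary 8 (Private noise controls every activation).** *For every architecture, $\operatorname{fat}(\mathcal H^{\rm priv}_\sigma(G))\le CW^4/\sigma^2$.*

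## 5 Layered networks with shared noise

Under shared noise, the laws of the individual neurons no longer determine the law of a layer. The following theorem shows that their correlations can store superpolynomially many labels. The proofs for this section are in Appendix D.

**Theorem 9 (Superpolynomial capacity).** *Let $\phi$ be rich, $0<\sigma\le1$ and $W\ge C$.*

1. *Some two-layer architecture $G$ with at most $W$ weights has $\operatorname{fat}(\mathcal H_\sigma^\phi(G))\ge W^{c\ln\ln W}$.*
2. *Some three-layer architecture $G$ with at most $W$ weights has $\operatorname{fat}(\mathcal H_\sigma^\phi(G))\ge W^{c\ln W/\ln\ln W}$.*

Thus monotonicity cannot simply be dropped from the known bounds, even at a polynomial cost. A one-layer network is a single neuron, so by Theorem 7 two layers is the least possible depth.

When the input dimension is fixed, we can match Proposition 3.

**Theorem 10 (Full capacity at polylogarithmic size).** *Let $\phi$ be rich. For every $d$ and all sufficiently small $\sigma$, some four-layer architecture $G$ with $d$ inputs and at most $(\ln(1/\sigma))^{Cd}$ weights satisfies*
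$$(60\sigma)^{-d}\le\operatorname{fat}(\mathcal H^\phi_\sigma(G))\le4(1+1/\sigma)^d .$$

By Corollary 8, the same capacity under private noise requires $\Omega_d(\sigma^{-(d-2)/4})$ weights.

The central construction does not use the law of the noise, only the fact that it is shared.

**Lemma 11 (Robust table lookup).** *For every sufficiently large integer $Q$, there is a set $X\subset[0,1]$ of size $Q^{Q-1}$ with the following property. For each $k\in[Q]$, one three-layer architecture with at most $Q^{9k}$ weights and trainable activations computes every function $X^k\to\{0,1\}$. The output remains exactly correct if each node's value is perturbed arbitrarily by at most $Q^{-14Q}$, provided that all its readers see the same perturbed value.*

To see the idea, let the digits of an integer $v$ form a vector $\xi$. Suppose neurons $j=0,\dots,s$ receive $y+jv$, where $y$ is a large, noisy, common term. If no carries occur, they see the digit vectors $r+j\xi$, where $r$ is the digit vector of $y$. Each neuron evaluates a homogeneous polynomial $P$ of degree $s$ on its digits. The $s$-th finite difference of the answers is $s!\,P(\xi)$, regardless of $r$.

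One input carries only $O(\ln(1/\sigma))$ address bits. We therefore replace each neuron by a group of $s+1$ neurons, and use its preactivation as the common term for a second input. Repeating this $k$ times raises the table size to the power $k$. Each repetition costs only a polylogarithmic factor in width. Carries are avoided by trying several shifted digit grids and letting the second layer select a good one.

## 6 Networks with skip connections

If a noisy value can be read at different depths, one neuron can measure its noise and cancel it for another. The proof of the next theorem is in Appendix E.

**Theorem 12 (Full capacity with $d+1$ neurons).** *Let $G$ have $d$ inputs and $d+1$ neurons, each of which reads all inputs and all earlier neurons. For every rich $\phi$ and $0<\sigma\le1$,*
$$(60\sigma)^{-d}\le\operatorname{fat}(\mathcal H^\phi_\sigma(G))\le4(1+1/\sigma)^d .$$

Table 1 compares the bounds in terms of $W$.

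| Noise | Architecture | Activation | Largest capacity with $W$ weights |
|---|---|---|---|
| shared | layered | sigmoid | $O(W\ln(W/\sigma))$ (earlier work) |
| private | any | any | $O(W^4/\sigma^2)$ |
| shared | two layers | rich | at least $W^{c\ln\ln W}$ |
| shared | three layers | rich | at least $W^{c\ln W/\ln\ln W}$ |
| shared, $\sigma\le1/120$ | skip connections | rich | at least $2^{c\sqrt W}$ |

*Table 1: Fat-shattering dimension of noisy networks with unbounded weights.*

**Limitations and Future Work.** We have not determined the growth in $W$ for layered networks. Our only upper bound is the exponential one of Proposition 3, and we do not know whether a quasi-polynomial bound holds. The lower bounds are asymptotic, and Lemma 6 uses very large weights. Rich activations are generic, but they are not among the standard fixed activations.

## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
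- L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
- D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- J. Briët and B. Green. Multiple correlation sequences not approximable by nilsequences. *Ergodic Theory Dynam. Systems*, 2022.
- B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *J. ACM*, 1998.
- S. Dzhenzher. Kolmogorov–Arnold against bounded translations. arXiv:2608.30710, 2026.
- A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.
- A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423, 2023.
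- A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk*, 1957.
- *Kolmogorov–Arnold stability under random translations*. arXiv:2612.34238, 2026.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *NIPS*, 1996.
- V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
- J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback I. *IEEE Trans. Inf. Theory*, 1966.
- Z. Shen, H. Yang and S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *JMLR*, 2022.
- M. Tomlinson. New automatic equaliser employing modulo arithmetic. *Electronics Letters*, 1971.
- D. Yarotsky. Elementary superexpressive activations. arXiv:2102.10911, 2021.

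## A Miscellaneous facts

Pinsker's inequality gives $d_{TV}(\mathcal N(a,\tau^2),\mathcal N(b,\tau^2))\le|a-b|/(2\tau)$. Averaging over a coupling, we get
$$d_{TV}\big(\mu*\mathcal N(0,\tau^2),\ \nu*\mathcal N(0,\tau^2)\big)\le \frac{d_{\mathcal W}(\mu,\nu)}{2\tau},\tag{A.1}$$
where $d_{\mathcal W}$ is the 1-Wasserstein distance. On the line, $d_{\mathcal W}$ is the $L^1$ distance between distribution functions.

**Lemma 13 (Packing).** *There is a set $S\subset[0,1)^d$ with $|S|\ge(60\sigma)^{-d}$ whose points are more than $14\sigma\sqrt d$ apart in the torus $\mathbb R^d/\mathbb Z^d$, and hence also in $\mathbb R^d$.*

*Proof.* Take a maximal such set. The balls of radius $14\sigma\sqrt d$ around its points cover the torus, and each has volume at most $(14\sigma\sqrt{2\pi e})^d\le(60\sigma)^d$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3

Every $h$ has the form $h(x)=\int g\,p_x$, where $g$ takes values in $[0,1]$ and $p_x$ is the density of $\mathcal N(x,\sigma^2I)$. Let $S$ be a shattered set of size $m$, and let $b$ be a uniform sign vector. By Jensen's inequality and Cauchy–Schwarz,
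$$\frac m4\le\mathbb E\sup_h\sum_{x\in S}b_x\Big(h(x)-\frac12\Big)\le\frac12\int\Big(\sum_{x\in S}p_x^2\Big)^{1/2}\le\frac12\Big(m\int\sup_{x\in[0,1]^d}p_x\Big)^{1/2}.$$
The last integral factors over the coordinates and equals $(1+1/(\sigma\sqrt{2\pi}))^d$. ∎

### B.2 Proof of Proposition 5

As in Maiorov and Pinkus (1999), we join a dense family of functions. Choose a sequence of pairs $(K_i,\psi_i)$, where $K_i$ has the form $\{1/n\le|t|\le n\}$ and $\psi_i\in C_c^\infty(\mathbb R\setminus\{0\})$ takes values in $[0,1]$. Arrange that, for each $n$, the functions paired with that set are dense among the continuous $[0,1]$-valued functions on it.

Take $\alpha_i\ge\|\psi_i'\|_\infty$ growing so quickly that the sets $\alpha_i(K_i\cup\operatorname{supp}\psi_i)$ are disjoint and tend to infinity. Then $\phi(t)=\sum_i\psi_i(t/\alpha_i)$ is smooth and 1-Lipschitz. It is rich because $\phi(\alpha_it)=\psi_i(t)$ on $K_i$.

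For the second claim, let $U_{i,m}$ be the set of 1-Lipschitz $\phi$ having a dilate at distance less than $1/m$ from $\psi_i$ on $K_i$. This set is open. It is also dense: for large $\alpha$, we can keep any given function on a prescribed bounded interval, use $\psi_i(t/\alpha)$ on $\alpha K_i$, and interpolate linearly. Every element of $\bigcap_{i,m}U_{i,m}$ is rich. ∎

### B.3 Proof of Lemma 6

We replace the neurons one at a time. Consider a neuron $\psi(w\cdot u)$. We may assume $w\ne0$, since otherwise we can take any nonzero $w$ and a constant $\psi$.

The law of $w\cdot u$ has no atoms. Indeed, take the last node, in a topological order, that has a nonzero weight. Its noise is independent of the rest of the sum.

Let $\mu$ be the sum of these laws over $x\in S$, and let $\epsilon>0$. By Lusin's theorem, $\psi$ is continuous on a compact $K\subset\mathbb R\setminus\{0\}$ whose complement has arbitrarily small measure. Richness therefore gives an $\alpha$ with $\int|\phi(\alpha t)-\psi(t)|\,d\mu\le\epsilon$.

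Replace the neuron by $\phi(\alpha w\cdot u)$. Condition on the noisy values of all earlier nodes, and apply (A.1) and the data processing inequality. On $S$, the function $h$ changes by at most $\epsilon/(2\sigma)$, or by at most $\epsilon$ if the neuron is the sink. For small $\epsilon$, the total change over all neurons is at most $1/8$. Hence $S$ is shattered with $r_x=1/2$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 7

By changing $\psi$, we may assume $\|w\|_2=1$. Let $\mu_t$ be the law of $\psi(t+\sigma Z)$, with $Z$ scalar. Then $f(x+\sigma Z)$ has law $\mu_{w\cdot x}$, and $d_{TV}(\mu_t,\mu_{t'})\le|t-t'|/(2\sigma)$. We make three discretizations.

- Partition the unit sphere into at most $(C\sqrt d/\eta)^d$ parts of diameter at most $\eta/(4\sqrt d)$.
- Choose $O(\sqrt d/\eta)$ grid points such that every point of $[-\sqrt d,\sqrt d]$ is within $\eta/4$ of one of them.
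- Put $n=\lceil4/\eta\rceil$, and classify distribution functions $F$ on $[0,1]$ by the nondecreasing sequence $(\lfloor nF(i/n)\rfloor)_{0\le i<n}$. There are at most $4^n$ classes, each of Wasserstein diameter at most $2/n\le\eta/2$.

The cell of a neuron records the part containing $w$ and the class of $\mu_t$ at every grid point. This gives the stated number of cells.

Let $f,f'$ lie in one cell, and let $t$ be a grid point within $\eta/4$ of $w\cdot x$. Then $|w'\cdot x-t|\le\eta/2$, so
$$d_{TV}(\mu_{w\cdot x},\mu_t)\le\epsilon/8,\qquad d_{\mathcal W}(\mu_t,\mu'_t)\le\eta/2,\qquad d_{TV}(\mu'_t,\mu'_{w'\cdot x})\le\epsilon/4 .$$
By (A.1), the TV distance after adding $\tau Z'$ is at most $5\epsilon/8$. The means differ by at most $3\epsilon/8+\eta/2\le\epsilon$. ∎

### C.2 Proof of Corollary 8

Apply Theorem 7 to every neuron, with $\tau=\sigma/\sqrt W$ and $\epsilon=1/(4W)$. Replace one neuron by another from its cell, and condition on the values held by all earlier nodes. The noises on its incoming edges remain independent Gaussians, and no other neuron uses them.

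If the neuron holds $y$, the values that it sends can be generated from $y+\tau Z'$. To do so, add an independent centered Gaussian vector with covariance $\sigma^2I-\tau^2\mathbf 1\mathbf 1^\top$. This matrix is positive semidefinite because the fan-out is at most $W$. Hence the replacement changes $h$ by at most $\epsilon$ at every input. For the sink, use the bound on the means instead.

There are at most $W$ neurons, so networks with the same cells differ by at most $1/4$ everywhere. Networks that witness different sign patterns differ by at least $1/2$ somewhere. Thus $\operatorname{fat}$ is at most the binary logarithm of the number of choices of cells. The fan-ins sum to $W$ and $\eta=\sigma/(4W^{3/2})$, so this logarithm is at most $CW^4/\sigma^2$. ∎

## D Proofs for Section 5

**Notation.** Let $Q$ be a sufficiently large integer. Put
$$s=Q^2-1,\qquad J=\{0,\dots,s\},\qquad\delta=Q^{-14Q}.$$
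Fix a prime $q$ with $Q^2<q\le2Q^2$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

### D.1 Digits without carries

Given integers $D\in[Q]$ and $R\ge2$, set $B=4RQ^3+1$ and $\omega=B^{D+1}/R$. For $\xi\in\{0,\dots,Q-1\}^D$ and $y\in\mathbb R$, define
$$\langle\xi\rangle=\sum_{i=1}^D\xi^{(i)}B^i,\qquad \operatorname{dig}(y)=\Big(\lfloor y/B^i\rfloor-B\lfloor y/B^{i+1}\rfloor\Big)_{i\in[D]}.$$
Call $y$ *safe* if $\operatorname{dist}(y/B^i,\mathbb Z)\ge1/(2R)$ for every $i\in[D+1]$.

**Lemma 14.**

(a) *For every $y$, the number $y+\rho\omega$ is safe for all but at most $D+1$ offsets $\rho\in\{0,\dots,R-1\}$.*

(b) *If $y$ is safe, $j\in J$ and $|e|\le Q^3$, then $\operatorname{dig}(y+j\langle\xi\rangle+e)=\operatorname{dig}(y)+j\xi$.*

*Proof.* (a) Since $B\equiv1\pmod R$, we have $\omega/B^i\equiv1/R\pmod1$ for every $i\in[D+1]$. So the $R$ points $(y+\rho\omega)/B^i$ are equally spaced modulo 1. At most one of them is at distance less than $1/(2R)$ from $\mathbb Z$.

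(b) For $i\in[D+1]$, the number $(j\langle\xi\rangle+e)/B^i$ differs from the integer $m_i=j\sum_{i'\ge i}\xi^{(i')}B^{i'-i}$ by at most
$$Q^3(B^{-1}+\dots+B^{-i})<\frac1{4R}.$$
Since $y$ is safe, $\lfloor(y+j\langle\xi\rangle+e)/B^i\rfloor=\lfloor y/B^i\rfloor+m_i$. Finally, $m_i-Bm_{i+1}=j\xi^{(i)}$. ∎

### D.2 The retrieval identity

Fix $k\in[Q]$. For each *level* $\ell\in[k]$, fix parameters $D_\ell$ and $R_\ell$. They determine $B_\ell$, $\omega_\ell$, $\langle\cdot\rangle_\ell$, $\operatorname{dig}_\ell$ and a notion of safety at level $\ell$. Put $M=\max_\ell B_\ell^{D_\ell+1}$.

**Addresses.** An *address* is a tuple $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_\ell\in\{1\}\times\{0,\dots,Q-1\}^{D_\ell-1}$. Its *input* is the vector with coordinates $x_\ell=\langle\xi_\ell\rangle_\ell/M\in[0,1/4]$. Distinct addresses have distinct inputs.

Let $v_\ell$ be $M$ times the perturbed value of $x_\ell$. When the perturbations are at most $1/M$,
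$$|v_\ell-\langle\xi_\ell\rangle_\ell|\le1\quad\text{and}\quad|v_\ell|\le M/2.\tag{D.1}$$

**The table.** Let $f$ be any $\{0,1\}$-valued function of the address. There is a polynomial $P$ over $\mathbb F_q$ that agrees with $f$ on addresses and is homogeneous of degree $s$ in each of its $k$ blocks of variables. To obtain it, interpolate $f$ with degree at most $Q-1$ in each nonconstant coordinate. The degree in each block is then at most $(Q-1)^2\le s$. Multiply each monomial by suitable powers of the blocks' first coordinates, which equal 1 on addresses.

**Queries and answers.** For a string $\nu\in J^\ell$ with $0\le\ell\le k$, define
$$t_\nu=\sum_{i=1}^{\ell}\nu_iM^{\ell-i}v_i .$$
This is a linear form in the perturbed inputs. For $j\in J^k$, let $j_{<\ell}$ be its prefix of length $\ell-1$. For a vector of offsets $\rho=(\rho_1,\dots,\rho_k)$, define the Borel function $a_\rho:\mathbb R\to\mathbb F_q$ by
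$$a_\rho(t)=P\Big(\big(\operatorname{dig}_\ell(M^{\ell-k}t+\rho_\ell\omega_\ell)\big)_{\ell\in[k]}\Big).$$
Finally, put
$$\lambda_j=\prod_{\ell=1}^k\frac{(-1)^{s-j_\ell}}{j_\ell!\,(s-j_\ell)!}\in\mathbb F_q,$$
which is well defined because $s<q$.

**Lemma 15 (Retrieval).** *Assume (D.1). For each $\ell\in[k]$ and $\nu\in J^{\ell-1}$, let $\rho(\nu)$ be an offset such that $Mt_\nu+\rho(\nu)\omega_\ell$ is safe at level $\ell$. Put $\rho[j]=(\rho(j_{<1}),\dots,\rho(j_{<k}))$. Then*
$$\sum_{j\in J^k}\lambda_j\,a_{\rho[j]}(t_j)=f(\xi)\quad\text{in }\mathbb F_q .$$

*Proof.* For $j\in J^k$ and $\ell\in[k]$, we can write
$$M^{\ell-k}t_j=Mt_{j_{<\ell}}+j_\ell\langle\xi_\ell\rangle_\ell+e,\qquad |e|\le s+s\frac M2\sum_{i\ge1}M^{-i}\le2s\le Q^3 .$$
For $\nu\in J^{\ell-1}$, put $r_\nu=\operatorname{dig}_\ell(Mt_\nu+\rho(\nu)\omega_\ell)$. Lemma 14(b) gives
$$a_{\rho[j]}(t_j)=P\big(r_{j_{<1}}+j_1\xi_1,\ \dots,\ r_{j_{<k}}+j_k\xi_k\big).$$

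If $F$ is homogeneous of degree $s$, then $F(r+i\zeta)$ is a polynomial in $i$ of degree at most $s$. Its coefficient of $i^s$ is $F(\zeta)$. Taking the $s$-th finite difference, we obtain, for every $r$,
$$\sum_{i=0}^s\frac{(-1)^{s-i}}{i!\,(s-i)!}F(r+i\zeta)=F(\zeta).$$

Fix $j_{<k}$ and sum over $j_k$. None of the vectors $r_{j_{<\ell}}$ depends on $j_k$, so the sum replaces the last argument of $P$ by $\xi_k$. This removes $r_{j_{<k}}$, and none of the remaining vectors $r_{j_{<\ell}}$ depends on $j_{k-1}$. Summing over $j_{k-1},\dots,j_1$ in turn leaves $P(\xi_1,\dots,\xi_k)=f(\xi)$. ∎

### D.3 Proof of Lemma 11

Take $D_\ell=Q$ and $R_\ell=R=Q+2$ at every level. Then $B_\ell\le Q^5$ and $M\le Q^{5(Q+1)}\le1/\delta$, so (D.1) holds. The possible values of one input coordinate form a set $X$ of size $Q^{Q-1}$, which does not depend on $k$.

There are $n=(Q^2R)^k\le Q^{4k}$ pairs $(j,\rho)\in J^k\times\{0,\dots,R-1\}^k$. The network is as follows.

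*Layer 1.* For each string $\nu$ of length less than $k$, one neuron reads $t_\nu$ and outputs $\rho(\nu)/R$. Here $\rho(\nu)$ is the least offset that makes $Mt_\nu+\rho(\nu)\omega$ safe, which exists by Lemma 14(a). For each pair $(j,\rho)$, one neuron reads $t_j$ and outputs $a_\rho(t_j)/q$.

*Layer 2.* For each pair $(j,\rho)$, one neuron reads the linear combination whose unperturbed value is the integer
$$a_\rho(t_j)+q\sum_{\ell=1}^kR^{\ell-1}\rho(j_{<\ell}).$$
The coefficients sum to at most $2qR^k\le qn$, and $qn\delta<1/2$. Rounding therefore recovers this integer, which determines both $a_\rho(t_j)$ and $\rho[j]$. The neuron outputs $(\lambda_ja_\rho(t_j)\bmod q)/q$ if $\rho=\rho[j]$, and $0$ otherwise.

*Layer 3.* The sink reads $q$ times the sum of the second layer and rounds it. The rounding is exact because $qn\delta<1/2$. It outputs 1 if the result is congruent to 1 modulo $q$, and 0 otherwise.

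By Lemma 15, the output is $f(\xi)$. The two hidden layers have widths at most $2n$ and $n$. Hence there are at most $2nk+2n^2+n\le Q^{9k}$ weights. ∎

### D.4 Proof of Theorem 9

We first work at an arbitrary noise scale $\sigma'\le Q^{-15Q}$. For a network with at most $Q^{9Q}$ noisy nodes,
$$\mathbb P\big[\text{some noise value exceeds }\delta\text{ in magnitude}\big]\le2Q^{9Q}e^{-Q^{2Q}/2}\le\frac1{16}.\tag{D.2}$$

**Three layers.** Apply Lemma 11 with $k=Q$. By (D.2), an architecture with at most $Q^{9Q}$ weights fits $Q^{Q(Q-1)}$ points.

**Two layers.** There is now no layer available to select the offsets. We instead fix them in advance, and make carries rarer at the deeper levels. Take
$$k=Q,\qquad D_\ell=\lfloor Q/\ell\rfloor,\qquad R_\ell=Q^{2\ell+1}.$$
Then $B_\ell\le Q^{7\ell}$ and $D_\ell+1\le2Q/\ell$, so again $M\le1/\delta$.

Say that an offset vector $\rho$ *fails* if $Mt_\nu+\rho_\ell\omega_\ell$ is unsafe at level $\ell$ for some $\ell$ and some $\nu\in J^{\ell-1}$. By Lemma 14(a), for any $v_1,\dots,v_k$, a uniformly random $\rho$ fails with probability at most
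$$\sum_{\ell=1}^QQ^{2(\ell-1)}\,\frac{Q+1}{Q^{2\ell+1}}\le\frac2Q .$$
Hence some fixed $\rho$ fails with probability at most $2/Q$ over a uniform address and the noise. By Markov's inequality, at least half of the addresses then have failure probability at most $4/Q\le1/16$ over the noise. Failure does not involve $f$, so neither $\rho$ nor this set of addresses depends on $f$.

The first layer has one neuron for each $j\in J^k$, which outputs $(\lambda_ja_\rho(t_j)\bmod q)/q$. The sink acts as in Appendix D.3, and its rounding is exact because $qQ^{2Q}\delta<1/2$. There are $(Q+1)Q^{2Q}\le Q^{9Q}$ weights. By Lemma 15 and (D.2), this architecture fits the inputs of the retained addresses. Their number is at least
$$\tfrac12\,Q^{\sum_\ell(D_\ell-1)}\ge\tfrac12\,Q^{Q(\ln Q-2)} .$$

**Raising the noise.** Put $L=Q^{30Q}$ and $\sigma'=\sigma/\sqrt L$. Replace every input and every hidden neuron by $L$ copies, and let each reader use the average of their noisy values. The copies of a neuron have the same weights and receive the same values, so they hold the same number. The averaged noises are independent $\mathcal N(0,\sigma'^2)$ variables, each shared by all its readers.

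Thus, on replicated inputs, the new network at scale $\sigma$ simulates the old one at scale $\sigma'$ exactly. It has the same depth and at most $L^2Q^{9Q}=Q^{69Q}$ weights.

Choose the largest $Q$ with $Q^{69Q}\le W$. Then $Q^Q\ge W^c$ and $Q\ge c\ln W/\ln\ln W$. The two fitted sets have sizes at least $W^{c\ln\ln W}$ and $W^{c\ln W/\ln\ln W}$, after decreasing $c$. Lemma 6 completes the proof. ∎

### D.5 Proof of Theorem 10

The upper bound is Proposition 3. For the lower bound, choose the largest $Q$ with $Q^{15Q}\le1/\sigma$. For small $\sigma$, we have $16d\le Q\le\ln(1/\sigma)$ and
$$\frac2\sigma\le2(Q+1)^{15(Q+1)}\le Q^{16(Q-1)} .$$
So the grid $\sigma\mathbb Z\cap[0,1]$ can be encoded injectively in $X^{16}$.

The first layer has 16 neurons for each input coordinate. They round the noisy coordinate to the nearest grid point and output its code. We follow this layer by the architecture of Lemma 11 with $k=16d$. The total number of weights is at most $16d^2+Q^{144d}\le(\ln(1/\sigma))^{145d}$. By (D.2), the network can compute any Boolean function of the rounded vector with probability at least $15/16$.

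Let $S$ be the set of Lemma 13, and let $x\in S$. The rounded vector is within $\sigma\|Z\|_2+\sigma\sqrt d$ of $x$. By Markov's inequality, this is at most $5\sigma\sqrt d$ with probability at least $15/16$. In that case the rounded vector determines $x$. Hence the architecture fits $S$, and Lemma 6 applies. ∎

## E Proof of Theorem 12

The upper bound is Proposition 3. For the lower bound, let $u_i=x_i+\sigma Z_i$ be the noisy inputs, and let $M\ge2$ be large. Put $t_0=0$. For $i\in[d]$, neuron $i$ reads $t_{i-1}$ and outputs its fractional part, so it sends $y_i=\{t_{i-1}\}+\sigma Z_i'$. Define
$$t_i=M(t_{i-1}-y_i+u_i).$$
By induction, $t_i$ is a linear form in $u_1,y_1,\dots,u_i,y_i$, so neuron $i+1$ can read it. In particular, the sink can read $t_d$.

Put $v_i=x_i+\sigma(Z_i-Z_i')$. Then
$$t_i/M=\lfloor t_{i-1}\rfloor+v_i ,$$
and so $|t_i/M-t_{i-1}|\le1+\|v\|_\infty$. Telescoping gives $|M^{i-d}t_d-t_i|\le2(1+\|v\|_\infty)$. It follows that, for every $i\in[d]$, the number $M^{i-d-1}t_d$ agrees with $v_i$ modulo 1 up to an error of $2(1+\|v\|_\infty)/M$.

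By Markov's inequality, $\|v-x\|_2\le6\sigma\sqrt d$ with probability at least $15/16$. Choose $M$ so large that, on this event, each of the errors above is at most $\sigma$. The single number $t_d$ then locates $x$ in the torus to within $7\sigma\sqrt d$.

This identifies $x$ among the points of the set $S$ of Lemma 13. The activation of the sink can therefore assign arbitrary labels to these points. Hence $\mathcal H_\sigma(G)$ fits $S$, and Lemma 6 applies. ∎
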